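# A short convergence proof for the general modulus-based matrix splitting method for quasi-complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Shen, Yang and Shi [15] stated a convergence theorem for the general modulus-based matrix splitting (GMMS) method, for quasi-complementarity problems with an $H_+$-matrix, an $H$-splitting and componentwise Lipschitz nonlinearities. We give a short, self-contained proof of a corrected form of it. One contraction estimate yields existence, uniqueness and linear convergence from every initial vector, and one original hypothesis is dropped. The printed statement is false, and two corrections are needed. First, sufficiently many inner steps must be taken, as the original proof already assumes. Second, for a non-scalar parameter matrix $\Omega_1$, the bound $1$ in the smallness condition must in general be lowered to $1/(1+\|\delta_1\|_2)$, where $\delta_1$ is the matrix that bounds one inner step. We show that this bound is sharp. The original bound suffices if $\Omega_1$ is scalar, if the splitting is of Jacobi type, or if a commutation relation used in the original proof holds.

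**Keywords:** quasi-complementarity problem; modulus-based iteration method; matrix splitting; contraction

**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and maps $\Phi,\Psi:\mathbb R^n\to\mathbb R^n$, the quasi-complementarity problem (QCP) asks for $z\in\mathbb R^n$ with

$$w(z):=Az+q+\Psi(z)\ge0,\qquad z-\Phi(z)\ge0,\qquad w(z)^\top(z-\Phi(z))=0.\tag{1.1}$$

Inequalities and absolute values are taken entrywise, and $Z$ denotes the set of vectors satisfying the two inequalities in (1.1).

Bai [1] introduced modulus-based matrix splitting methods for the linear case $\Phi=\Psi=0$, and Li [8] gave a version with two diagonal parameter matrices. Hong and Li [6] designed an inner-outer method for the implicit complementarity problem, where $\Psi=0$, and Wang, Cao and Shi [12] analyzed it further. Wu and Guo [13] treated the QCP. The GMMS method of Zhou, Shen, Yang and Shi [15] combines the constructions of [8] and [13].

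The main result of [15], Theorem 3.1 there, has the following setting. The matrix terminology is recalled in Section 3.

**Assumption (A).** The matrices $\Omega_1,\Omega_2$ are positive diagonal, $A$ is an $H_+$-matrix, and $A\Omega_1=M-N$ is an $H$-splitting. There are constants $l_1,l_2\ge0$ such that, for all $z,z'$,

$$|\Phi(z)-\Phi(z')|\le l_1|z-z'|,\qquad|\Psi(z)-\Psi(z')|\le l_2|z-z'|.$$

Put $B=\Omega_2+\langle M\rangle$ and

$$\delta_1=B^{-1}(|N|+|\Omega_2-A\Omega_1|),\qquad\delta_2=B^{-1}(l_1|A|+l_2I).$$

The theorem asserts that the GMMS iterates converge to the unique solution of (1.1) from every $z^{(0)}\in Z$ if

$$p:=\|\delta_1\|_2<1,\qquad\mu:=\frac{2\|\Omega_1\delta_2\|_2+l_1}{1-p}<1\tag{1.2}$$

and

$$\Omega_2e>D_A\Omega_1e-D^{-1}(\langle M\rangle-|N|)De.\tag{1.3}$$

Here $e=(1,\dots,1)^\top$, $D_A$ is the diagonal part of $A$, and $D$ is a positive diagonal matrix making $(\langle M\rangle-|N|)D$ strictly diagonally dominant.

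This statement cannot be proved as printed, for two reasons.

- Its proof takes the number of inner steps sufficiently large, although the statement does not say so. This restriction is necessary (Section 4.1).
- Its proof interchanges $\delta_1$ and $\delta_2$. For non-scalar $\Omega_1$, the iteration can fail to converge under (A), (1.2) and (1.3), even with arbitrarily many inner steps (Section 4.2).

Under (A), $p<1$ and sufficiently many inner steps, we prove the conclusion in each of the following cases.

| Parameters | Sufficient condition |
|---|---|
| $\Omega_1$ scalar, or $M$ diagonal, or $\delta_1\delta_2=\delta_2\delta_1$ | (1.2), unchanged |
| arbitrary | (1.2) with $\delta_2\Omega_1$ in place of $\Omega_1\delta_2$ |
| arbitrary | $\mu<1/(1+p)$, which is sharp (Section 4.3) |

Condition (1.3) and the restriction $z^{(0)}\in Z$ are not needed. Existence of the solution, which the proof in [15] presupposes, is part of our conclusion.

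The argument of [15] unrolls the inner iteration into a sum of matrix powers and estimates the resulting error matrix, using five quoted lemmas and a bound from [8]. We examine only one step, regarded as a map on pairs $(x,z)$. This map is a contraction in a maximum norm, so a scalar inequality controls the whole inner loop. The only outside tools are Banach's fixed point theorem and the Neumann series.

The ingredients are classical. Contractions majorized by a nonnegative matrix are treated in [9, Chapter 13]. Using a weighted maximum norm to handle steps that update only some variables is an idea from asynchronous iterations [2, 4]. Unique solvability of implicit complementarity problems was studied by Pang [11]. For those problems, Zheng and Vong [14] removed the inner loop, and Kumar, Deepmala and Das [7] analyzed such a scheme through one majorizing matrix, assuming unique solvability. Those schemes are different algorithms, whereas we keep the inner loop and its restart.

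Section 2 recalls the method and Section 3 proves convergence. Section 4 gives the counterexamples, and Section 5 concludes.

## 2. The general modulus-based matrix splitting iteration method

Let $\Omega_1,\Omega_2$ be positive diagonal matrices and let $A\Omega_1=M-N$, with $\Omega_2+M$ nonsingular. Define

$$\begin{aligned}
X(z)&=\tfrac12\big[\Omega_1^{-1}(z-\Phi(z))-\Omega_2^{-1}w(z)\big],\\
F(x,z)&=(\Omega_2+M)^{-1}\big[Nx+(\Omega_2-A\Omega_1)|x|-A\Phi(z)-\Psi(z)-q\big],\\
G(x,z)&=\Omega_1\big(|F(x,z)|+F(x,z)\big)+\Phi(z).
\end{aligned}$$

**Method 2.1** (GMMS [15]). Choose $z^{(0)}$ and integers $j_k\ge0$. For $k=0,1,\dots$:

1. Set $x^{(0,k)}=X(z^{(k)})$.
2. Set $x^{(j+1,k)}=F(x^{(j,k)},z^{(k)})$ for $j=0,\dots,j_k$.
3. Set $z^{(k+1)}=\Omega_1(|x^{(j_k+1,k)}|+x^{(j_k+1,k)})+\Phi(z^{(k)})=G(x^{(j_k,k)},z^{(k)})$.

**Remark 2.1.** Formula (2.4) of [15] has $1/\gamma$ in place of $\Omega_1$ in step 3. This is a misprint, since the special cases and proofs there use $\Omega_1$. Scalar $\Omega_1$ gives the method of [13]. We omit the stopping test because we study the infinite sequence.

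By substitution, $(x,z)$ is a fixed point of $(F,G)$ if and only if

$$z-\Phi(z)=\Omega_1(|x|+x),\qquad w(z)=\Omega_2(|x|-x).$$

Two real numbers $\alpha,\beta$ are nonnegative with $\alpha\beta=0$ exactly when they have the form $|\xi|+\xi$ and $|\xi|-\xi$, and then $\xi=(\alpha-\beta)/2$. This gives the usual modulus reformulation:

$$(x,z)\text{ is a fixed point of }(F,G)\iff z\text{ solves (1.1) and }x=X(z).\tag{2.1}$$

## 3. Convergence analysis

A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a $Z$-matrix with a nonnegative inverse. The comparison matrix $\langle M\rangle$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. A splitting $M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix. The spectral radius is denoted by $\rho$.

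The first lemma is a form of Ostrowski's inequality [10] (see also [5]). We include a proof.

**Lemma 3.1.** *Under (A), $B$ and $\Omega_2+M$ are nonsingular, $B^{-1}\ge0$, and $|y|\le B^{-1}|(\Omega_2+M)y|$ for all $y$.*

*Proof.* The vector $v=(\langle M\rangle-|N|)^{-1}e$ is positive, and $Bv\ge e$. Suppose $By\ge0$, and let $t=\min_iy_i/v_i$ be attained at $i$. Since $B$ is a $Z$-matrix, $0\le(By)_i\le t(Bv)_i$, so $y\ge0$. Hence $B$ is nonsingular and $B^{-1}\ge0$.

From $(\langle M\rangle-|N|)v=e$ we get $|m_{ii}|>|n_{ii}|$. As $m_{ii}-n_{ii}>0$, this forces $m_{ii}>0$. The triangle inequality in each row now gives $B|y|\le|(\Omega_2+M)y|$. Multiplying by $B^{-1}$ proves the remaining claims. $\square$

**Lemma 3.2.** *Let $\|\cdot\|_a$ and $\|\cdot\|_b$ be norms on $\mathbb R^n$, and let $\Phi,\Psi$ be Lipschitz continuous. Suppose that $(F,G)$ is a contraction with constant $\sigma<1$ for the norm $\max\{\|x\|_a,\|z\|_b\}$. Then (1.1) has a unique solution $z^*$, and there is an integer $J$, independent of $z^{(0)}$ and $k$, such that*

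$$\|z^{(k+1)}-z^*\|_b\le\sigma\|z^{(k)}-z^*\|_b\qquad\text{whenever }j_k\ge J.\tag{3.1}$$

*Proof.* By Banach's theorem and (2.1), there is a unique solution $z^*$, and $(X(z^*),z^*)$ is the fixed point of $(F,G)$. Let $C\ge1$ be a Lipschitz constant of $X$ from $\|\cdot\|_b$ to $\|\cdot\|_a$, and choose $J$ with $C\sigma^J\le1$.

Put $r=\|z^{(k)}-z^*\|_b$, and let $d_j$ be the distance from $(x^{(j,k)},z^{(k)})$ to the fixed point. Then

$$d_0\le Cr,\qquad d_{j+1}\le\max\{\sigma d_j,\,r\}.$$

Thus $d_j\le\max\{C\sigma^j,1\}\,r$. For $j_k\ge J$, step 3 gives $\|z^{(k+1)}-z^*\|_b\le\sigma d_{j_k}\le\sigma r$. $\square$

### 3.1. The $H_+$-matrix case

Define

$$T=(1-l_1)\delta_1+2\delta_2\Omega_1+l_1I.$$

**Theorem 3.1.** *Assume (A), $l_1<1$ and $\rho(T)<1$. Then (1.1) has a unique solution $z^*$. Moreover, there is an integer $J$ such that Method 2.1 converges linearly to $z^*$ from every $z^{(0)}\in\mathbb R^n$ whenever all $j_k\ge J$.*

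*Proof.* Fix $\sigma\in(\rho(T),1)$. Since $T\ge0$, the vector $u=\sum_{i\ge0}(T/\sigma)^ie$ is positive and satisfies $Tu\le\sigma u$. Put

$$a=(1-l_1)u,\qquad b=2\Omega_1u,\qquad\|x\|_a=\max_i\frac{|x_i|}{a_i},\qquad\|z\|_b=\max_i\frac{|z_i|}{b_i}.$$

Suppose that $|x-x'|\le ta$ and $|z-z'|\le tb$. Write $F,G$ for the values at $(x,z)$ and $F',G'$ for those at $(x',z')$. Lemma 3.1 with $y=F-F'$, together with $\big||x|-|x'|\big|\le|x-x'|$, gives

$$\begin{aligned}
|F-F'|&\le t(\delta_1a+\delta_2b)=t(T-l_1I)u\le t(\sigma-l_1)u\le\sigma ta,\\
|G-G'|&\le2\Omega_1|F-F'|+l_1tb\le t(\sigma-l_1)b+l_1tb=\sigma tb.
\end{aligned}$$

So $(F,G)$ is a contraction with constant $\sigma$, and Lemma 3.2 applies. $\square$

**Corollary 3.1.** *Assume (A), $p<1$ and*

$$\frac{2\|\delta_2\Omega_1\|_2+l_1}{1-p}<1.$$

*Then the conclusions of Theorem 3.1 hold. In particular, they hold under (A) and (1.2) when $\Omega_1$ is scalar.*

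*Proof.* We have $l_1<1$ and $\rho(T)\le\|T\|_2\le p+2\|\delta_2\Omega_1\|_2+l_1<1$. $\square$

This completes the proof of the corrected theorem. The next result shows what the original quantity $\mu$ guarantees when $\Omega_1$ is not scalar.

**Corollary 3.2.** *Assume (A) and (1.2). The conclusions of Theorem 3.1 hold in each of these cases:*

*(a) $\delta_1\delta_2=\delta_2\delta_1$;*

*(b) $M$ is diagonal;*

*(c) $\mu<1/(1+p)$.*

*Proof.* By (1.2), $l_1<1$. It remains to show that $\rho(T)<1$.

(a) The nonnegative matrix $Y=l_1I+2\Omega_1(I-\delta_1)^{-1}\delta_2$ satisfies

$$I-T=(I-\delta_1)\,\Omega_1^{-1}(I-Y)\,\Omega_1.$$

Commutativity gives $\|Y\|_2\le\mu<1$, so every factor on the right has a nonnegative inverse. Thus $u=(I-T)^{-1}e$ is positive and $Tu<u$. Hence $T$ has norm less than $1$ in the maximum norm with weights $u$.

(b), (c) Let $s=\|\Omega_1\delta_2\|_2$ and $R=|N|+|\Omega_2-A\Omega_1|=B\delta_1$. Let $K$ and $E$ be the off-diagonal parts of $|M|$ and $|A|\Omega_1$, so that $\Delta=B+K$ is the diagonal part of $B$. From $A\Omega_1=M-N$ we get

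$$K\le|N|+E\le R,\qquad2E\le K+|N|+E\le K+R.$$

Since $B^{-1}\Delta=I+B^{-1}K\ge I$, we have $\Omega_1\delta_2\ge\Omega_1\Delta^{-1}(l_1D_A+l_2I)$. The diagonal entries of $\Omega_1\delta_2$ are at most $s$, so $(l_1D_A+l_2I)\Omega_1\le s\Delta$. Therefore

$$BT\le(1-l_1)R+l_1(K+R)+2s\Delta+l_1B=R+(2s+l_1)\Delta,$$

and hence

$$0\le T\le\delta_1+(2s+l_1)(I+B^{-1}K),\qquad0\le B^{-1}K\le\delta_1.$$

The $2$-norm is monotone on nonnegative matrices. In case (b), $K=0$ and $\|T\|_2\le p+2s+l_1<1$. In case (c), $\|T\|_2\le p+(2s+l_1)(1+p)<1$. $\square$

**Remark 3.1.** With its factors kept in the correct order, the error matrix $\bar Y$ of [15] tends to $Y$ as the number of inner steps grows. The proof of (a) needs only $\rho(\delta_1)<1$ and $\rho(Y)<1$. So Theorem 3.1 covers every case in which that limiting argument succeeds.

**Remark 3.2.** The integer $J$ is explicit. In Theorem 3.1 one may take $J=\lceil\log C/\log(1/\sigma)\rceil$, where

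$$C=\tfrac12\big\|\big[(1+l_1)\Omega_1^{-1}+\Omega_2^{-1}(|A|+l_2I)\big]b\big\|_a.$$

### 3.2. The positive definite case

A different choice of norms gives the convergence assertion of [15, Theorem 3.3], again for sufficiently many inner steps, as in the proof there.

**Theorem 3.2.** *Let $\Omega_1,\Omega_2$ be positive diagonal and $A\Omega_1=M-N$. Suppose that $\Omega_2+M$ has an inverse $P$, as it does when $M$ is positive definite. Let $\Phi,\Psi$ have Lipschitz constants $l_1,l_2$ in the $2$-norm, and put*

$$\eta_1=\|PN\|_2+\|P(\Omega_2-A\Omega_1)\|_2,\qquad\eta_2=l_1\|PA\|_2+l_2\|P\|_2.$$

*If $\sigma:=\eta_1+2\|\Omega_1\|_2\eta_2+l_1<1$, then the conclusions of Theorem 3.1 hold.*

*Proof.* Take $\|x\|_a=2\|\Omega_1\|_2\|x\|_2$ and $\|z\|_b=\|z\|_2$. We have $\|F-F'\|_2\le\eta_1\|x-x'\|_2+\eta_2\|z-z'\|_2$. For two pairs at distance $t$, this gives

$$\|F-F'\|_a\le(\sigma-l_1)t,\qquad\|G-G'\|_b\le\|F-F'\|_a+l_1t\le\sigma t.$$

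Now apply Lemma 3.2. $\square$

## 4. Counterexamples

The examples below justify the restrictions in Section 3 and are not used in its proofs. In all of them, $\Phi=0$ and $l_1=0$.

### 4.1. Example 1: too few inner steps

Let $n=1$, $A=M=\Omega_1=1$, $N=0$, $q=-1$, $\Psi=0$, $l_2=0$ and $\Omega_2=\omega\in(0,1)$. Then $p=(1-\omega)/(1+\omega)$ and $\mu=0$, and (A), (1.2) and (1.3) hold. The solution is $z^*=1$, and

$$X(z)=\frac{1-(1-\omega)z}{2\omega},\qquad F(x,z)=\frac{1-p}{2\omega}-p|x|.$$

Given any integer $m\ge0$, choose $\omega$ so small that $p^{m+1}\ge\frac12$. If $z^{(k)}$ equals $0$ or $2/(1-\omega)$, then $|x^{(0,k)}|=1/(2\omega)$, and induction gives

$$x^{(j,k)}=\frac{1-2p^j}{2\omega}\le0\qquad(1\le j\le m+1).$$

Start from $z^{(0)}=2/(1-\omega)\in Z$ and take all $j_k\le m$. Then $z^{(k)}=0\ne z^*$ for all $k\ge1$. Hence no number of inner steps chosen independently of the data is sufficient.

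### 4.2. Example 2: a non-scalar parameter matrix

Take $\Omega_1=\Omega_2=\operatorname{diag}(20,1)$, $\Psi(z)=\frac34z$, $l_2=\frac34$, $q=-(360,25)^\top$ and

$$A=\begin{pmatrix}1&-4\\-\frac1{50}&1\end{pmatrix},\qquad M=\begin{pmatrix}20&0\\-\frac25&1\end{pmatrix},\qquad N=\begin{pmatrix}0&4\\0&0\end{pmatrix}.$$

This is the Gauss–Seidel splitting of $A\Omega_1=\langle M\rangle-|N|$, which is a strictly diagonally dominant $M$-matrix. So (A) holds, and (1.3) holds with $D=I$. Moreover,

$$\delta_1=\begin{pmatrix}0&\frac15\\\frac15&\frac1{25}\end{pmatrix},\qquad2\Omega_1\delta_2=\frac34\begin{pmatrix}1&0\\\frac1{100}&1\end{pmatrix}.$$

Thus $p+2\|\Omega_1\delta_2\|_2\le0.24+0.7575<1$, and (1.2) holds. The QCP is the linear complementarity problem with matrix $A+\frac34I$. All principal minors of this matrix are positive, so the problem has a unique solution [3, Theorem 3.3.7].

Write $y=\Omega_1^{-1}z^{(k)}$, $c=\frac34y-(18,25)$ and $\xi=2x$. The inner iteration starts at $\xi=(y_2/5,\,2y_1/5)-c$ and proceeds by

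$$\xi_1^{\rm new}=\tfrac15\max\{\xi_2,0\}-c_1,\qquad\xi_2^{\rm new}=\tfrac15\big(\xi_1^{\rm new}+|\xi_1|\big)-c_2.$$

The next $y$ is the positive part of the last $\xi$. Let $Q=[24.5,25]\times[34.5,35]$, and suppose that at least two inner steps are taken.

- If $y=0$, then $\xi$ takes the values $(18,25)$, $(23,33.2)$ and $(24.64,34.528)\in Q$. The inner step maps $Q$ into $[24.9,25]\times[34.88,35]\subset Q$. So the next $y$ lies in $Q$.
- If $y\in Q$, then $c\in[\frac38,\frac34]\times[\frac78,\frac54]$, and $\xi$ starts in $[0,7]\times[0,10]$. After one step, $|\xi_1|\le2$ and $\xi_2\le1$. These bounds imply $-\frac34\le\xi_1^{\rm new}<0$ and $\xi_2^{\rm new}<0$, so they persist. So the next $y$ is $0$.

Start from $z^{(0)}=(500,35)^\top$, which lies in $Z$ because $Az^{(0)}+q=0$. For every choice of $j_k\ge1$, the vectors $\Omega_1^{-1}z^{(k)}$ alternate between $Q$ and $0$, and therefore do not converge.

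In Examples 1 and 2, the stopping test of [15] does not help. Its residual $|w(z)^\top z|$ vanishes at the iterate $z=0$, which is not a solution.

### 4.3. Example 3: sharpness of the bound $1/(1+p)$

Fix $p_0\in(0,1)$ and put $f=p_0/(1+p_0)<\frac12$. For $n\ge2$, let $L$ have ones on the first subdiagonal and let $U$ have a one in position $(1,n)$, all other entries being zero. For $0<\varepsilon<1$, take

$$\Omega_1=\Omega_2=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n),\quad M=\Omega_1(I-2fL),\quad N=f\Omega_1U,\quad A=(M-N)\Omega_1^{-1}.$$

Let $q=0$ and $\Psi(z)=-l_2z$, where $l_2=1-2^{1-1/n}f>0$.

The vector $v=(2^{i/n})_{i=1}^n$ satisfies $(M-N)v=l_2\Omega_1v>0$. By the first part of the proof of Lemma 3.1, the $Z$-matrix $M-N=\langle M\rangle-|N|$ is an $M$-matrix. So (A) holds, and (1.3) holds with $D=\operatorname{diag}(v)$. However, $w(t\Omega_1v)=0$ for all $t\ge0$, so (1.1) has infinitely many solutions.

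Direct calculation gives

$$\delta_1=f(I-fL)^{-1}(L+U),\qquad2\Omega_1\delta_2=l_2(I-\varepsilon fL)^{-1}.$$

Since $L+U$ is a permutation matrix, $p=f\|(I-fL)^{-1}\|_2$. Hence

$$f\sum_{i=0}^{n-1}\Big(1-\frac in\Big)f^i=\frac fn\,e^\top(I-fL)^{-1}e\le p\le\frac f{1-f}=p_0.$$

Also $l_2\le2\|\Omega_1\delta_2\|_2\le l_2/(1-\varepsilon f)$. As $n\to\infty$ and $\varepsilon\to0$, it follows that

$$p\to p_0,\qquad\mu\to\frac{1-2f}{1-p_0}=\frac1{1+p_0}.$$

Thus $1/(1+p)$ in Corollary 3.2(c) cannot be replaced by any continuous function of $p$ alone that is larger at some point of $(0,1)$.

## 5. Conclusions

Under (A), $l_1<1$ and $\rho(T)<1$, one step of the GMMS method is a contraction on pairs $(x,z)$. This gives unique solvability and, with sufficiently many inner steps, global linear convergence. The literal statement of [15, Theorem 3.1] is false. Given enough inner steps, its conclusion holds with the smallness condition unchanged when $\Omega_1$ is scalar, $M$ is diagonal, or $\delta_1$ and $\delta_2$ commute. In general it holds under the sharp condition $\mu<1/(1+p)$, with $p<1$.
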